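# AN EXACT TEST FOR THE CONVERGENCE OF U-STATISTIC EMPIRICAL PROCESSES UNDER WEIGHTS OF AT LEAST SQUARE-ROOT SIZE

Claude

*Autonomous unpublished manuscript*

Let $H_n$ be the empirical distribution function of the values of a kernel on an i.i.d. sample, and let $H$ be its mean. For weights bounded below by a multiple of $\{H(1-H)\}^{1/2}$, and otherwise arbitrary, a series test is shown to be necessary and sufficient for weak convergence in the weighted supremum metric. The test involves the kernel only through $H$ and one variance function. It holds for each individual kernel, including degenerate kernels of any rank $r$, for which the normalization is $n^{r/2}$. As an application, for weights monotone near the endpoints, the Chibisov–O'Reilly condition is sufficient in every rank, and is necessary for every completely degenerate kernel with continuous $H$.

*Key words and phrases.* Weighted empirical process, degenerate U-statistics, integral test, Wiener chaos.

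**1. Introduction.** Take independent observations $X_1,X_2,\ldots$ with common law $P$ on a measurable space $S$, and a measurable kernel $h:S^m\to\mathbb R$, which need not be symmetric. For $n\ge m$, let $H_n(x)$ be the proportion of ordered $m$-tuples of distinct indices from $\{1,\ldots,n\}$ for which $h(X_{i_1},\ldots,X_{i_m})\le x$. Write $H=EH_n$. We ask for which weights $\psi$ the process $(H_n-H)/\psi$, suitably normalized, converges weakly in the supremum norm.

For $m=1$, continuous $H$ and $\psi=q(H)$, with $q$ increasing near $0$ and decreasing near $1$, the answer is the condition

$$\int_0^1\exp\Big\{-\frac{c\,q(t)^2}{t(1-t)}\Big\}\frac{dt}{t(1-t)}<\infty\quad\text{for all }c>0. \tag{1}$$

See Chibisov (1964), O'Reilly (1974) and Csörgő, Csörgő, Horváth and Mason (1986).

For general $m$, Silverman (1983) proved the convergence of $n^{1/2}(H_n-H)/q(H)$ for continuous $q$, symmetric about $\frac12$, such that $q$ and $v(t)=t^{1/2}/q(t)$ increase on $(0,\frac12]$, $v(0+)=0$ and $\int_0^{1/2}\{\log(1/t)\}^{1/2}dv(t)<\infty$. He left two questions. One was whether the last condition can be replaced by $v(t)=o(\{\log\log(1/t)\}^{-1/2})$, which implies (1). The other was what happens, for general orders and weights, when the kernel is degenerate. The unweighted degenerate case with $m=2$ had been treated by Silverman (1978).

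Schneemeier (1993) enlarged Silverman's class of weights and removed the i.i.d. assumption. The theory of U-processes of Nolan and Pollard (1988) and Arcones and Giné (1993) covers degenerate kernels through Vapnik–Chervonenkis classes with square integrable envelope. Here that requirement amounts to $\int_0^1q^{-2}<\infty$, which already fails for $q(t)^2=t\log(1/t)$ near $0$. At the rate $n^{1/2}$, the sufficiency of (1) can be deduced from Silverman's averaging over permutations and the convergence of moments in the i.i.d. central limit theorem. We claim no novelty for that particular case.

A condition on $q$ alone cannot, however, settle the problem for each kernel. We shall see that for $h(y_1,y_2)=y_1+y_2$ condition (1) is necessary with Cauchy observations, whereas with normal observations even $q(t)=\{t(1-t)\}^{1/2}$ is allowed.

In Section 2 we give a necessary and sufficient condition for each kernel and each order of degeneracy. The only assumption on the weight is that it is at least a multiple of $\{H(1-H)\}^{1/2}$. We also show that the test can fail if this bound is lowered by a slowly varying factor. In Section 3 we specialize to weights that are monotone near the endpoints, and obtain answers to both of Silverman's questions.

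Some conventions are needed. Put $T=\{x:0<H(x)<1\}$; almost surely $H_n=H$ off $T$. A sequence $Z_n$ *converges weakly in $\rho_\psi$* if $Z_n/\psi$ converges in $\ell^\infty(T)$ to a tight limit, in the sense of van der Vaart and Wellner (1996, Section 1.5). For $D\subset T$,

$$\sup_D|z|/\psi=\sup_{a\in\mathbb Q,\,a>0}a^{-1}\sup\{|z(x)|:x\in D,\ \psi(x)<a\},$$

and every subset of the line has a countable subset that is dense from the right. Weighted suprema of right-continuous processes are therefore increasing limits of maxima over fixed finite sets, whatever $\psi$ may be. In proving moment bounds we accordingly take index sets to be finite.

**2. The main result.** Let $f_x$ be the average of $1\{h\le x\}$ over all permutations of its arguments. For $0\le k\le m$ put

$$g_{k,x}(y_1,\ldots,y_k)=Ef_x(y_1,\ldots,y_k,X_{k+1},\ldots,X_m).$$

These functions take values in $[0,1]$, have mean $H(x)$, and are increasing and right-continuous in $x$.

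For $1\le r\le m$, say that $h$ has *rank at least $r$* if $g_{r-1,x}=H(x)$ a.e. for every $x$. Every kernel has rank at least 1, and $r=m$ is the completely degenerate case. Fix such an $r$, and write

$$g_x=g_{r,x},\qquad \sigma(x)^2=\operatorname{Var}g_x(X_1,\ldots,X_r),\qquad Z_n=n^{r/2}(H_n-H).$$

The limit process will be $W(x)=\binom mr I_r(g_x-H(x))$, where $I_r$ is the multiple Wiener–Itô integral with respect to an isonormal process on $L^2(P)$. It is Gaussian when $r=1$.

For $j\ge1$ put $t_j=2^{-j}$ and

$$T_j=\{x:t_{j+1}<H(x)\le t_j\},\qquad T_{-j}=\{x:t_{j+1}<1-H(x)\le t_j\}.$$

Given $\psi:T\to(0,\infty)$, define

$$s_j=\sup_{x\in T_j}\frac{\sigma(x)}{\psi(x)},\qquad \Sigma(c)=\sum_{j\ne0}\exp(-c/s_j^2).$$

Terms for which $T_j$ is empty or $s_j=0$ are taken to be zero.

THEOREM A. *Suppose that $h$ has rank at least $r$ and that, for some $\kappa>0$,*

$$\psi^2\ge\kappa H(1-H)\quad\text{on }T. \tag{2}$$

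(i) *$Z_n$ converges weakly in $\rho_\psi$ if and only if $\Sigma(c)<\infty$ for every $c>0$. The limit is a version of $W$ that is continuous at the continuity points of $H$ in $T$.*

(ii) *$\sup_T|Z_n|/\psi$ is bounded in probability if and only if $\Sigma(c)<\infty$ for some $c>0$. In that case it is bounded in $L^1$.*

No continuity of $H$, and no continuity or monotonicity of $\psi$, is assumed.

The exponent in $\Sigma(c)$ is the Gaussian one for every $r$. This is not a general property of chaos processes. For uniform observations and $h=\max(y_1,y_2)$, the second Hoeffding component of $H_n$ has limit $W^0(x)^2-x(1-x)$, where $W^0$ is a Brownian bridge. Its upper envelope near $0$ is of order $H^{1/2}\log\log(1/H)$, rather than $\{H\log\log(1/H)\}^{1/2}$. The leading component behaves better because integrating out *any one* argument of the non-negative function $g_x$ gives $H(x)$. In the tails, this makes the operator norms of $g_x$ much smaller than $H(x)^{1/2}$.

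The proof splits the index set into slices, as in Alexander (1987) and Giné and Koltchinskii (2006). The estimates on a slice, and the lower bound, are deferred to Propositions 1 and 2. Constants $C,C_0,C_1,\ldots$ depend only on $m$; further dependence is shown by a letter subscript.

PROOF OF THEOREM A. After multiplying $\psi$ by a constant, we may assume that $\psi^2\ge\min(H,1-H)$. Then $s_j\le1$. All estimates are written for $j\ge1$. For the other tail, replace $g_{k,x}$ by $1-g_{k,x}$ and $H$ by $1-H$, and reverse the order of $T$.

For a bounded symmetric $g$ on $S^k$, let $V_n(g)$ be $n^{k/2}$ times the U-statistic with kernel $(\delta_{y_1}-P)\otimes\cdots\otimes(\delta_{y_k}-P)g$. By the rank assumption, the Hoeffding decomposition reads

$$Z_n(x)=\binom mrV_n(g_x)+Q_n(x),\qquad Q_n(x)=\sum_{k=r+1}^m\binom mk n^{(r-k)/2}V_n(g_{k,x}).$$

Take independent variables $X_i^a$ with law $P$ and independent random signs $\varepsilon_i^a$. Define, summing over distinct indices in $\{1,\ldots,n\}$,

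$$R_n(g)=n^{-k/2}\sum\varepsilon^1_{i_1}\cdots\varepsilon^k_{i_k}\,g(X^1_{i_1},\ldots,X^k_{i_k}).$$

Apply the decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1), and then symmetrize in each of the $k$ samples. For any finite class $\mathcal G$ and $p\ge1$, this gives

$$\big\|\max_{\mathcal G}|V_n(g)|\big\|_p\le C\big\|\max_{\mathcal G}|R_n(g)|\big\|_p. \tag{3}$$

Put

$$Y^{(k)}_{n,j}=\sup_{x\in T_j}|R_n(g_{k,x})|/\psi(x),\qquad Y_{n,j}=Y^{(r)}_{n,j}.$$

Summing Proposition 1(a) over $j$ and using (3), we obtain

$$E\sup_T|Q_n|/\psi=O(n^{-1/2}\log n). \tag{4}$$

*The unweighted process.* The finite-dimensional distributions of $Z_n$ converge to those of $W$ (Dynkin and Mandelbaum, 1983). Apply (3) and Proposition 1(d) to the sets $\{|H-i/N|\le1/N\}$, $1\le i\le N$, to get

$$E\sup_{|H(x)-H(y)|\le1/N}|V_n(g_x)-V_n(g_y)|^4\le C(N^{-1}+n^{-r}).$$

Together with (4) for $\psi\equiv1$, this is asymptotic equicontinuity for the totally bounded semimetric $|H(x)-H(y)|$. Hence $Z_n$ converges in $\ell^\infty(T)$ to a version of $W$ that is uniformly continuous for this semimetric.

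*Sufficiency.* Suppose that $\Sigma(c)<\infty$ for a given $c$, so that $s_j\to0$. Fix $M>1$, and let $u(c)$ be as in Proposition 1(c). Then

$$\sup_{j\ge J}Y_{n,j}\le u(c)+\sum_{j\ge J,\ n^rt_j\ge M}(Y_{n,j}-u(c))_++\sum_{1/M<n^rt_j<M}Y_{n,j}+\sum_{n^rt_j\le1/M}Y_{n,j}.$$

By Proposition 1(c), the first sum has expectation at most

$$C_c\Big\{\sum_{j\ge J}e^{-c/s_j^2}+2^{-J/8}+n^{-1/8}\log n+M^{-1/8}\Big\}.$$

The second sum has a bounded number of terms, whose indices tend to infinity with $n$. Its expectation tends to zero by Proposition 1(b). The third has expectation at most $CM^{-1/2}$, by Proposition 1(a). Let $n\to\infty$ and then $M\to\infty$, and use (3) and (4):

$$\limsup_{n\to\infty}E\sup_{|j|\ge J}\sup_{T_j}\frac{|Z_n|}{\psi}\le Cu(c)+C_c\Big\{\sum_{|j|\ge J}e^{-c/s_j^2}+2^{-J/8}\Big\}. \tag{5}$$

Each expectation on the left is finite, by Proposition 1(a). Taking $J=1$ proves sufficiency in (ii).

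If $\Sigma(c)<\infty$ for all $c$, let $J\to\infty$ and then $c\to0$. This shows that the left side of (5) tends to zero as $J\to\infty$. On $\bigcup_{|j|<J}T_j$ the function $1/\psi$ is bounded, so $Z_n/\psi$ converges there by the unweighted result. Thus $Z_n/\psi$ is asymptotically tight: in the finite partition criterion (van der Vaart and Wellner, 1996, Theorem 1.5.6), the remaining blocks form one extra cell. This proves sufficiency in (i).

*Necessity.* We may assume that infinitely many $T_j$, $j\ge1$, are non-empty, and we use only those $j$. Choose $x_j\in T_j$ with $\sigma(x_j)/\psi(x_j)\ge s_j/2$. Consider the statement

$$P\Big\{\sup_{j\ge J}|W(x_j)|/\psi(x_j)\le u\Big\}\ge\tfrac34\quad\text{for some }J. \tag{6}$$

If $\sup_T|Z_n|/\psi$ is bounded in probability, finite-dimensional convergence gives (6) for some $u>0$.

Suppose now that $Z_n$ converges in $\rho_\psi$. For fixed $n$, (3) and Proposition 1(a) give $\sum_jE|Z_n(x_j)|/\psi(x_j)<\infty$. So $Z_n/\psi$ lies almost surely in the closed subspace $\{z:z(x_j)\to0\}$ of $\ell^\infty(T)$. The limit lies there too, and (6) holds for every $u>0$.

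Proposition 2 now gives necessity in both (i) and (ii). □

We turn to the two propositions, keeping the notation and normalization of the proof above.

PROPOSITION 1. *Let $j\ge1$ and $\eta=t_j+n^{-1}+(n^rt_j)^{-1}$.*

(a) *For $1\le k\le m$, $\ EY^{(k)}_{n,j}\le C\min\{1,(n^kt_j)^{1/2}\}$.*

(b) $EY_{n,j}\le C(s_j+t_j^{1/2})^{1/2}$.

(c) *For every $c>0$, with $u(c)=C_0(c^{1/2}+c^{r/2})$,*

$$E(Y_{n,j}-u(c))_+\le C_c\{\exp(-c/s_j^2)+\eta^{1/8}\}.$$

(d) *If $H$ varies by at most $\delta$ on $D$, then*

$$E\sup_{x,y\in D}|R_n(g_x)-R_n(g_y)|^4\le C(\delta^2+\delta n^{-r}).$$

PROOF. For an array $a$ indexed by $\{1,\ldots,n\}^k$, let $A(a)$ be its Euclidean norm. Each division of the $k$ coordinates into two non-empty groups turns $a$ into a matrix. Let $B(a)$ be the largest operator norm of these matrices, with $B=0$ if $k=1$. Then $B\le A$. On non-negative arrays, both norms increase with the entries.

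Given $g$ on $S^k$, write $A_g$ and $B_g$ for these norms of the random array $n^{-k/2}g(X^1_{i_1},\ldots,X^k_{i_k})$, repeated indices included. The first lemma uses monotonicity to control a maximum without any entropy factor.

LEMMA 1. *Let $0=g^0\le g^1\le\cdots\le g^N=g$ be bounded functions on $S^k$. Conditionally on the $X_i^a$, for $p\ge8$,*

$$\big\|\max_l|R_n(g^l)|\big\|_p\le C\{p^{1/2}A_g+p^{k/2}(A_gB_g)^{1/2}\}.$$

*In particular, unconditionally, $E\max_l|R_n(g^l)|^2\le CEg^2$ and $E\max_l|R_n(g^l)|^4\le CEA_g^4$.*

PROOF. Theorem 1 of Latała (2006) bounds the $L^p$ norm, $p\ge2$, of a decoupled Gaussian chaos with coefficients $a$ by

$$C\sum p^{d/2}\|a\|_{\alpha_1,\ldots,\alpha_d}.$$

The sum is over partitions $\{\alpha_1,\ldots,\alpha_d\}$ of $\{1,\ldots,k\}$, and the norm is that of $a$ as a $d$-linear form on the corresponding Euclidean spaces. This norm equals $A(a)$ if $d=1$, and is at most $B(a)$ if $d\ge2$. Comparing signs with Gaussian variables by Jensen's inequality, we get

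$$\Big\|\sum a_{i_1\cdots i_k}\varepsilon^1_{i_1}\cdots\varepsilon^k_{i_k}\Big\|_p\le C\{p^{1/2}A(a)+p^{k/2}B(a)\}. \tag{7}$$

Put $\xi_l=R_n(g^l)$ and $\mu(u,v)=A^2_{g^v-g^u}$ for $u\le v$. The increments are non-negative, so $\mu(u,l)+\mu(l,v)\le\mu(u,v)$. Also

$$A_{g^v-g^u}\le A_g^{1/2}\mu(u,v)^{1/4},\qquad B_{g^v-g^u}\le B_g^{1/2}\mu(u,v)^{1/4}.$$

By (7), therefore,

$$\|\xi_v-\xi_u\|_p\le\Gamma\mu(u,v)^{1/4},\qquad \Gamma=C(p^{1/2}A_g^{1/2}+p^{k/2}B_g^{1/2}).$$

We now use the bisection argument of Móricz (1976). With $K=(1-2^{-1/8})^{-1}$, we show by induction on $v-u$ that

$$\big\|\max_{u\le i\le v}|\xi_i-\xi_u|\big\|_p\le K\Gamma\mu(u,v)^{1/4}.$$

This is trivial if $\mu(u,v)=0$. Otherwise let $l$ be the first index with $\mu(u,l)>\mu(u,v)/2$. Both $\mu(u,l-1)$ and $\mu(l,v)$ are at most $\mu(u,v)/2$. The maximum is at most $|\xi_l-\xi_u|$ plus the larger of the corresponding maxima for $[u,l-1]$ and $[l,v]$. Its norm is thus at most

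$$(1+2^{1/p-1/4}K)\Gamma\mu(u,v)^{1/4}\le K\Gamma\mu(u,v)^{1/4}.$$

Taking $u=0$ and $v=N$ proves the first assertion. The others follow from the case $p=8$, since $B_g\le A_g$ and $EA_g^2=Eg^2$. □

The rank assumption enters through the next lemma.

LEMMA 2. *Let $g:S^r\to[0,1]$ have integral $t$ in each single argument, for almost all values of the others. Then*

$$\operatorname{Var}A_g^2\le rt^2n^{-1}+tn^{-r},\qquad EB_g^4\le C(t^3+t^2n^{-1}+tn^{-r}).$$

PROOF. The variable $A_g^2$ is an average of $n^r$ terms $g^2$. Two terms are independent unless their indices agree in some coordinate, which happens for a proportion at most $r/n$ of the pairs. If the indices differ in some coordinate, use $g^2\le g$ and integrate out one of the variables in that coordinate. The expected product is then at most $t^2$. Identical indices form a proportion $n^{-r}$ of the pairs and contribute at most $t$. This proves the first bound.

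For the second, fix a division of the coordinates and write the matrix as $(n^{-r/2}\gamma_{il})$. The fourth power of its operator norm is at most the sum of the fourth powers of its singular values, namely

$$n^{-2r}\sum_{i,i',l,l'}\gamma_{il}\gamma_{i'l}\gamma_{il'}\gamma_{i'l'}.$$

If $i\ne i'$ and $l\ne l'$, bound the last factor by 1. The second and third factors then each contain a variable that appears in no other remaining factor, so the expectation is at most $t^3$.

If exactly one of $i=i'$ and $l=l'$ holds, the same reasoning gives $t^2$. These terms form a proportion at most $2/n$. If both hold, the expectation is at most $t$ and the proportion is $n^{-r}$. Summing over the divisions completes the proof. □

We can now prove the four parts of Proposition 1. Write $t=t_j$.

(a) On $T_j$ we have $\psi^2\ge t/2$ and $Eg_{k,x}^2\le Eg_{k,x}\le t$. Lemma 1 gives the bound $C$. Bounding the sum $R_n$ term by term, using the largest index $x$, gives $Cn^{k/2}t^{1/2}$.

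(d) Let $w$ and $z$ be the least and greatest points of $D$. Apply Lemma 1 to the functions $g_x-g_w$, and Lemma 2 to $g=g_z-g_w$. This gives the bound

$$CEA_g^4\le C\{(1+r)\delta^2+\delta n^{-r}\}.$$

(b) Put $\tau(x)=(Eg_x^2)^{1/2}$. Since $\tau\le\sigma+H$, we have $\tau/\psi\le s_j+t^{1/2}$ on $T_j$. Take any $b$ with $s_j+t^{1/2}\le b\le2$, and divide $T_j$ into the sets

$$D_0=\{\tau\le bt^{1/2}\},\qquad D_l=\{2^{l-1}bt^{1/2}<\tau\le2^lbt^{1/2}\},\quad l\ge1.$$

As $\tau^2\le t$, at most $3/b$ of these are non-empty. On $D_l$,

$$\tau\le2^lbt^{1/2},\qquad \psi\ge2^{l-1}t^{1/2}. \tag{8}$$

The second inequality comes from $\psi^2\ge t/2$ if $l=0$, and from $\psi\ge\tau/b$ if $l\ge1$.

Let $\zeta_l=\sup_{D_l}|R_n(g_x)|/\psi(x)$. Lemma 1 and (8) give

$$E\zeta_l^2\le Cb^2. \tag{9}$$

Hence $EY_{n,j}^2\le Cb$, and the choice $b=s_j+t^{1/2}$ proves (b).

(c) By (a) we may assume that $\eta<1$. Use the same division with $b=s_j+\eta^{1/(16r)}$. Fix a non-empty $D_l$, let $z$ be its greatest point, and put $g=g_z$. By Lemma 2 and the Chebyshev and Markov inequalities, the event

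$$\Omega_l=\{A_g^2\le\tau(z)^2+t\eta^{1/4},\ \ B_g^4\le t^2\eta^{1/2}\}$$

has probability at least $1-C\eta^{1/2}$. On $\Omega_l$ we have $A_g\le2^{l+1}bt^{1/2}$ and $B_g\le b^{2r}t^{1/2}$. By Lemma 1 and (8), the conditional norms on $\Omega_l$ satisfy

$$\|\zeta_l\|_p\le C(p^{1/2}b+p^{r/2}b^r),\qquad p\ge8.$$

Take $p=8c/b^2$, and suppose first that $p\ge8$. For a suitable $C_0$, the right side is at most $u(c)/e$. Since $(\zeta-u)_+\le u^{1-p}\zeta^p$, the conditional expectation of $(\zeta_l-u(c))_+$ on $\Omega_l$ is at most $u(c)e^{-p}$. Off $\Omega_l$, use (9) and the Cauchy–Schwarz inequality. We obtain

$$E(\zeta_l-u(c))_+\le C_c\{e^{-8c/b^2}+\eta^{1/4}\}.$$

If $p<8$, this inequality follows directly from (9).

Now sum over $l$. Since $b^{-1}\le\eta^{-1/16}$ and $b^{-1}e^{-4c/b^2}\le C_c$,

$$E(Y_{n,j}-u(c))_+\le C_c\{e^{-4c/b^2}+\eta^{1/8}\}.$$

Finally, $b\le2\max(s_j,\eta^{1/(16r)})$, so that

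$$e^{-4c/b^2}\le e^{-c/s_j^2}+\exp(-c\eta^{-1/(8r)})\le e^{-c/s_j^2}+C_c\eta^{1/8}.$$

This proves (c). □

The lower bound rests on the principle, due to Nualart and Peccati (2005), that multiple integrals with small contractions are nearly Gaussian. We use it in the interpolation form given in Chapter 6 of Nourdin and Peccati (2012).

PROPOSITION 2. *If* (6) *holds for some $u>0$, then $\sum_{j\ge1}\exp(-c/s_j^2)<\infty$ for all $c\ge C_1u^2$.*

PROOF. Put

$$\phi_j=\frac{g_{x_j}-H(x_j)}{\psi(x_j)},\qquad F_j=(r!)^{-1/2}I_r(\phi_j),\qquad v_j=\|\phi_j\|_2.$$

Then $s_j/2\le v_j\le1$, $EF_j^2=v_j^2$ and $|F_j|\le|W(x_j)|/\psi(x_j)$. For $j\le l$, the covariance of $g_{x_j}$ and $g_{x_l}$ is at most $H(x_l)$ in absolute value. Hence

$$|EF_jF_l|\le\{H(x_l)/H(x_j)\}^{1/2}\le2^{(1+j-l)/2}. \tag{10}$$

Let $1\le a<r$, and regard $g_x$ as the kernel of an operator from $L^2(P^a)$ to $L^2(P^{r-a})$. It is non-negative and both its marginal integrals equal $H(x)$. By Schur's test, its norm is at most $H(x)$. The operator with kernel $\phi_l$ therefore has norm at most $2t_l^{1/2}$.

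The contraction $\phi_j\otimes_a\phi_l$ is obtained by identifying $a$ arguments of the two functions and integrating them out. It is the kernel of a product of two such operators, and so

$$\|\phi_j\otimes_a\phi_l\|_2\le2t_l^{1/2}\|\phi_j\|_2\le2t_l^{1/2}.$$

Let $\Gamma_{jl}=r^{-1}\langle DF_j,DF_l\rangle$, where $D$ is the Malliavin derivative. By the product formula, $\Gamma_{jl}-EF_jF_l$ is a linear combination, with coefficients depending only on $r$, of the multiple integrals of these contractions for $1\le a<r$. Thus

$$E|\Gamma_{jl}-EF_jF_l|\le C2^{-\max(j,l)/2}. \tag{11}$$

Let $(G_j)$ be a centred Gaussian sequence with the covariance of $(F_j)$, and independent of it. Choose a smooth $\chi$ with $1_{[-u,u]}\le\chi\le1_{[-2u,2u]}$, and set $\Theta(z)=\prod_{J\le j\le J'}\chi(z_j)$. Its second partial derivatives are bounded by a constant $C_u$, independent of $J$ and $J'$. Gaussian integration by parts gives

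$$E\Theta(F)-E\Theta(G)=\frac12\int_0^1\sum_{j,l}E\big[\partial_{jl}\Theta(\theta^{1/2}F+(1-\theta)^{1/2}G)\,(\Gamma_{jl}-EF_jF_l)\big]\,d\theta.$$

By (11), this is at most $C_u2^{-J/2}$ in absolute value. Statement (6) remains true when $J$ is increased. So for some $J$ and all $J'$,

$$P\Big\{\max_{J\le j\le J'}|G_j|\le2u\Big\}\ge\tfrac23.$$

The mean of a norm of a centred Gaussian vector is at most a universal multiple of its median (Ledoux and Talagrand, 1991, Section 3.1). Hence $E\sup_{j\ge J}|G_j|\le Cu$.

For $k\ge1$, let $N_k$ be the number of $j\ge J$ with $v_j>2^{-k}$. If two such indices differ by at least $4k+3$, then (10) gives $E(G_j-G_l)^2\ge4^{-k}$. Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) states that $N$ centred jointly Gaussian variables at mutual $L^2$ distances at least $\delta$ have expected maximum at least $C^{-1}\delta(\log N)^{1/2}$. Applying it in each residue class modulo $4k+3$ yields

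$$N_k\le(4k+3)\exp(Cu^24^k).$$

If $2^{-k}<v_j\le2^{1-k}$, then $s_j\le2^{2-k}$. Therefore

$$\sum_{j\ge J}e^{-c/s_j^2}\le\sum_{k\ge1}(4k+3)\exp\{(Cu^2-c/16)4^k\},$$

which is finite for $c>16Cu^2$. □

Some assumption such as (2) is needed in Theorem A.

PROPOSITION 3. *Let $q(t)=t^{1/2}w(t)$, where $w$ is positive and continuous on $(0,1]$, slowly varying at $0$, and $w(0+)=0$. There is a kernel with $m=2$, $r=1$ and uniform $H$ such that, with $\psi=q$, $\Sigma(c)<\infty$ for all $c>0$ but $Z_n$ does not converge weakly in $\rho_\psi$.*

PROOF. Here constants may depend on $w$. Choose positive integers $j_i$, $i\ge2$, such that

$$j_{i+1}>j_i+i,\qquad \sum_i i2^{-j_i}<1,\qquad w(t)\le2^{-i}\ \text{ for }t\le2^{-j_i}.$$

For $j_i<j\le j_i+i$ put $p_j=2^{-j_i}$ and $b_j=q(t_j)(ip_j)^{-1/2}$. Sums over $j$ below are restricted to these indices. We have $b_j\le1$ and $p_jb_j\le t_j/2$.

Let $L_j$ be the uniform distribution function on $(t_{j+1},t_j]$. The identity

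$$t=\Big(1-\sum p_jb_j\Big)L(t)+\sum p_jb_jL_j(t)$$

defines a distribution function $L$ on $[0,1]$, with $L(t)\le2t$. Take disjoint intervals $E_j\subset[0,1]$ of lengths $p_j$. Put $\Lambda_y=(1-b_j)L+b_jL_j$ for $y\in E_j$, and $\Lambda_y=L$ for all other $y$. Then $\int_0^1\Lambda_y(t)\,dy=t$.

Let $P$ be uniform on $[0,1]^2$, and set

$$h((y,v),(y',v'))=\Lambda_y^{-1}\big((v+v')\bmod1\big).$$

Then $H(t)=t$ and $g_t(y,v)=\{\Lambda_y(t)+t\}/2$. For $t\in T_l$, $l\ge1$,

$$4\sigma(t)^2\le\sum_jp_jb_j^2\{L_j(t)-L(t)\}^2\le\sum_{j\ge l}p_jb_j^2+2t^2.$$

By slow variation, $q(t_j)^2/q(t)^2\le C2^{-(j-l)/2}$ for $j\ge l$, and $t^2/q(t)^2\le C2^{-l/2}$. If $i$ is the first index with $j_i+i\ge l$, it follows that

$$s_l^2\le Ci^{-1}2^{-(j_i-l)_+/2}+C2^{-l/2}.$$

Also $s_{-l}^2\le C2^{-l}$. Hence $\Sigma(c)<\infty$ for every $c>0$.

Since $q(t)\ge C^{-1}t^{3/5}$, Proposition 1(a), applied with the weight $\min(t,1-t)^{1/2}$, gives $E\sup|Q_n|/q=O(n^{-3/10})$. Convergence of $Z_n$ would therefore imply the central limit theorem in $\ell^\infty(T)$ for the process $\xi(t)=\{\Lambda_Y(t)-t\}/q(t)$, with $Y$ uniform. This requires

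$$nP\{\sup|\xi|>n^{1/2}/2\}\to0$$

(van der Vaart and Wellner, 1996, Lemma 2.3.9).

Take $n$ to be the integer part of $2^{j_i}/i$. If $Y\in E_j$ with $j_i<j\le j_i+i$, then $\xi(t_j)\ge(b_j-t_j)/q(t_j)\ge n^{1/2}-o(1)$. These events have total probability $i2^{-j_i}\sim1/n$, a contradiction. □

**3. An application to monotone weights.** In this section $\psi=q(H)$, where $q$ is positive on $(0,1)$, bounded away from zero on compact subintervals, non-decreasing near $0$ and non-increasing near $1$. Convergence of the integrals below refers to their behaviour at the endpoints. When $H$ is continuous, $\sigma(x)$ depends only on $t=H(x)$, and we denote it by $\bar\sigma(t)$.

THEOREM B. *Let $q$ be as above, and let $h$ have rank at least $r$.*

(i) *If* (1) *holds, then $n^{r/2}(H_n-H)$ converges weakly in $\rho_\psi$ to $W$.*

(ii) *If $H$ is continuous and $q(t)^2\ge\kappa t(1-t)$ for some $\kappa>0$, then convergence holds if and only if*

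$$\int_0^1\exp\Big\{-\frac{c\,q(t)^2}{\bar\sigma(t)^2}\Big\}\frac{dt}{t(1-t)}<\infty\quad\text{for all }c>0. \tag{12}$$

(iii) *If $H$ is continuous and $\bar\sigma(t)^2/\{t(1-t)\}$ is bounded away from zero near $0$ and $1$, then convergence holds if and only if* (1) *does. The condition on $\bar\sigma$ is automatic when $r=m$.*

PROOF. We again treat the lower tail, and take $j$ large.

(i) By monotonicity, $s_j^2\le t_j/q(t_{j+1})^2$. The integral of $t^{-1}\exp\{-cq(t)^2/t\}$ over $[t_{j+2},t_{j+1}]$ is at least

$$(\log2)\exp\{-4cq(t_{j+1})^2/t_j\}.$$

By (1), these terms are summable for every $c$. It follows that $q(t)^2/t\to\infty$, so (2) holds, and that $\Sigma(c)<\infty$ for every $c$. Theorem A applies.

(ii) Scale $q$ so that $q(t)^2\ge\min(t,1-t)$. The part of (12) over $(t_{j+1},t_j]$ is at most $C\exp(-c/s_j^2)$, so the series test implies (12).

Conversely, if $s_j>0$, choose $t\in(t_{j+1},t_j]$ with $v=\bar\sigma(t)/q(t)\ge s_j/2$. Let $t(1-v^2/4)\le t'\le t$. The increments of $g_x$ take values in $[0,1]$, so

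$$|\bar\sigma(t)-\bar\sigma(t')|\le(t-t')^{1/2}\le vq(t)/2=\bar\sigma(t)/2.$$

Hence $\bar\sigma(t')/q(t')\ge v/2$. This interval of values of $t'$ contributes to (12) at least

$$(v^2/4)e^{-4c/v^2}\ge(c/4)e^{-5c/v^2}\ge(c/4)e^{-20c/s_j^2}.$$

It lies in $(t_{j+2},t_j]$, so no point belongs to more than two such intervals. Thus (12) is equivalent to the test in Theorem A(i).

(iii) Sufficiency is (i). If convergence holds, the variables $W(x)/\psi(x)$ are uniformly bounded in probability. The $L^2$ and $L^4$ norms are equivalent on a fixed Wiener chaos, so the Paley–Zygmund inequality shows that $\sigma/\psi$ is bounded. Therefore (2) holds. Part (ii) now gives (12), and hence (1).

Finally, if $r=m$, the non-zero values of $g_x=f_x$ are at least $1/m!$. Thus $\sigma^2\ge H/m!-H^2$. □

Part (i) answers both of Silverman's questions, and its condition cannot be weakened for any pair $r\le m$. To see this, take uniform observations on $[0,1]$ and $h=(y_1+\cdots+y_r)\bmod1$. This kernel has rank at least $r$, and $\bar\sigma(t)^2=\binom mr^{-2}t(1-t)$, so (iii) applies.

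Part (iii) also applies, with $r=m=2$, to the distances between uniform random points on a circle or sphere, studied by Silverman (1978). For these, and for $q$ as in this section, $n(H_n-H)$ converges in $\rho_\psi$ exactly when (1) holds.

We end with the example from the introduction, $h(y_1,y_2)=y_1+y_2$, with $r=1$. For observations with the standard Cauchy distribution function $F$, we have $g_x(y)=F(x-y)\ge\frac12$ when $y\le x$. Hence $Eg_x^2\ge F(x)/4\sim H(x)/8$ as $x\to-\infty$. The other tail is symmetric, so (1) is necessary by (iii).

For standard normal observations and $x\le0$,

$$Eg_x^2=P(X_1+X_2\le x,\ X_1+X_3\le x)\le P(2X_1+X_2+X_3\le2x)\le e^{-x^2/3}\le CH(x)^{5/4}.$$

With $\psi=\{H(1-H)\}^{1/2}$, this and symmetry give $s_j\le C2^{-|j|/8}$. By Theorem A, the standardized process $n^{1/2}(H_n-H)/\{H(1-H)\}^{1/2}$ converges weakly in the supremum norm on the whole line, although this weight fails (1).
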